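\documentclass[onecolumn,journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\sat}{\mathbf{sat}_{\Delta}}
\newcommand{\sgn}{\mathbf{sgn}}
\newcommand{\nul}{\mathbf{null}}

\begin{document}
\title{Event-triggered Consensus of Saturated Matrix-weighted Networks with Logarithmically Many Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actuators that saturate at level $\Delta$ need a time of order $R/\Delta$ to remove an initial disagreement $R$. This paper shows that the communication needed grows only logarithmically in $R/\Delta$. We consider single integrators on a connected undirected matrix-weighted network with instantaneous, reliable links. We keep the feedback law and the state-only messages of Pan, Shao, Li, Li and Xi, and replace their triggering rule by one in which agents infer thresholds from the silence of their neighbors. The rule gives global convergence with an explicit rate, and a minimum inter-event time independent of $R$ and $\Delta$. On a fixed network, disagreement $\varepsilon\le\min\{R,\Delta\}$ is reached after $O(1+\ln(R/\varepsilon))$ broadcasts per agent, with a constant independent of $\Delta$. In contrast, we prove that for large $R$ the earlier rule needs $\Omega(\sqrt{R/\Delta})$ broadcasts in total on every network. The new rule can be tuned without global information, with a constant that may be exponential in the diameter. If the number of agents is known, the constant is polynomial in the size and conditioning of the network. Leaderless and leader-follower bipartite consensus follow under the usual null-space and balance assumptions.
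\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{atrix-weighted} networks describe agents whose vector states are coupled across coordinates. Whether such agents agree, possibly up to sign, is decided by the null space of a block Laplacian \cite{trinh,pan19}. The maximum principle of scalar-weighted consensus is in general lost, so physical constraints have to be handled by other means.

Two such constraints are bounded actuation and intermittent communication. For scalar weights, Yi, Yang, Wu and Johansson \cite{yisat} obtained global consensus under both, using a time-dependent triggering threshold. For matrix weights, Pan, Shao, Li, Li and Xi \cite{pan21} designed a dynamic trigger in the spirit of \cite{girard,yidyn}, whose parameters involve the number of agents. Their main theorem gives global bipartite consensus, and they also exclude Zeno behavior. They do not give a convergence rate, a uniform lower bound on the inter-event times, or a bound on the broadcasts needed for a given accuracy.

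Positive minimum inter-event times are known in neighboring settings. These include unsaturated scalar-weighted consensus \cite{bn}, distributed observers \cite{liu}, semiglobal consensus under saturation \cite{wang}, and input-constrained consensus with a centralized trigger \cite{tcas}. Such a guarantee limits the rate of communication. Under saturation, however, the transient lasts a time of order $R/\Delta$, where $R$ is the initial disagreement and $\Delta$ the saturation level. A rate limit therefore yields only a count that is linear in $R/\Delta$.

The closest results on the total count are those of De Persis and Frasca \cite{dpf} and of Sawant, Chakraborty and Pal \cite{sawant}, for scalar agents with bounded inputs. There an agent sleeps for a time proportional to its local disagreement, and \cite{dpf} bounds the updates needed for accuracy $\varepsilon$ by $O(R^{2}/\varepsilon^{2})$. In both protocols an agent with small local disagreement samples at a fixed rate, even while a distant part of the network is in a long transient. This is the main obstacle to a logarithmic count: such an agent must learn that it may slow down, although the states it sees give it no reason to.

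The contributions of this paper are the following. We keep the plant, the feedback law and the state-only broadcasts of \cite{pan21}, on connected undirected networks with ideal links, and change only the trigger. Theorem \ref{thm:conv} strengthens the main theorem of \cite{pan21} by an explicit rate and an explicit minimum inter-event time, and does not need the number of agents. Theorem \ref{thm:count}, our main result, shows that on a fixed network each agent makes
\[
O\big(1+\ln^{+}(R/\Delta)+\ln(R/\varepsilon)\big)
\]
broadcasts until the disagreement stays below $\varepsilon\le R$. Proposition \ref{prop:lower} shows that no sharper analysis of the rule in \cite{pan21} can achieve this: with any fixed parameters and large $R$, that rule needs $\Omega(\sqrt{R/\Delta})$ broadcasts just to halve the disagreement. We know of no earlier logarithmic bound for distributed triggering of this saturated feedback law, even with scalar weights.

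Several ingredients are borrowed. Auxiliary triggering variables come from \cite{girard,yidyn,pan21}, and an enforced waiting time analyzed with a Riccati clock comes from \cite{carnevale,dolk}. Non-quadratic triggering conditions for a single saturated plant appear in \cite{zhang}. Converting a speed limit into a safe sleeping time is the idea of \cite{dpf}, and the information carried by event times is studied in \cite{khojasteh}. What we add is a threshold that decays at a saturated rate and is passed from agent to agent through the lengths of their silences, together with the counting argument.

Notation is fixed in \S II and the problem is stated in \S III. Leaderless and leader-follower networks are treated in \S IV and \S V. An example in \S VI tests the sharpness of the bounds, and \S VII concludes.

\section{Preliminaries}

\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. We write $y_{+}=\max\{y,0\}$ and $\ln^{+}y=(\ln y)_{+}$. For a nonzero symmetric matrix $P$ that is positive or negative semi-definite, $\sgn(P)$ is $1$ or $-1$, respectively, and $|P|=\sgn(P)P$. We set $\sgn(0)=0$. The smallest positive eigenvalue of $P$ is $\lambda_{+}(P)$. Signals are right-continuous, and differential inequalities hold almost everywhere.

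\subsection{Matrix-weighted Networks}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E},A)$ be an undirected simple graph on $\mathcal{V}=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\mathcal{N}_{i}$. Each edge has a nonzero symmetric weight $A_{ij}=A_{ji}\in\mathbb{R}^{d\times d}$, which is positive or negative semi-definite. Throughout, $(\mathcal{V},\mathcal{E})$ is connected, and $\mathrm{diam}(\mathcal{G})$ is its diameter. The Laplacian $L$ has blocks $L_{ii}=\sum_{j\in\mathcal{N}_{i}}|A_{ij}|$, $L_{ij}=-A_{ij}$ for $j\in\mathcal{N}_{i}$, and zero blocks elsewhere. It is positive semi-definite, because
\[
x^{T}Lx=\sum_{\{i,j\}\in\mathcal{E}}(x_{i}-\sgn(A_{ij})x_{j})^{T}|A_{ij}|(x_{i}-\sgn(A_{ij})x_{j}).
\]
Define
\begin{equation}
\ell_{ij}=\|L_{ij}\|,\qquad r_{i}=\sum_{j=1}^{n}\ell_{ij},\qquad
\mu_{i}=\Big(r_{i}\max_{j\in\mathcal{N}_{i}\cup\{i\}}r_{j}\Big)^{1/2}.\label{eq:mu}
\end{equation}

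\begin{lem}\label{lem:mu}
Let $e,s\in\mathbb{R}^{nd}$ have blocks $e_{i},s_{i}\in\mathbb{R}^{d}$, and let $v_{i}=\mu_{i}^{-1}\sum_{j}\ell_{ij}\|s_{j}\|$. Then
\[
|e^{T}Ls|\le\sum_{i}\mu_{i}\|e_{i}\|v_{i},\qquad\sum_{i}v_{i}^{2}\le\|s\|^{2},\qquad v_{i}\le\max_{j}\|s_{j}\|.
\]
In particular, $\|Le\|^{2}\le\sum_{i}\mu_{i}^{2}\|e_{i}\|^{2}$ and $\|L\|\le\max_{i}\mu_{i}$.
\end{lem}
\begin{IEEEproof}
The first bound is the triangle inequality, and the third follows from $\mu_{i}\ge r_{i}$. Since $\sum_{j}\ell_{ij}r_{j}\le\mu_{i}^{2}$, the Cauchy--Schwarz inequality gives $v_{i}^{2}\le\sum_{j}\ell_{ij}\|s_{j}\|^{2}/r_{j}$. Summing over $i$ and using $\ell_{ij}=\ell_{ji}$ gives the second bound. For the last claims take $s=Le$.
\end{IEEEproof}

\section{Problem Formulation}

Agent $i$ broadcasts its state $x_{i}\in\mathbb{R}^{d}$ at times $0=t_{1}^{i}<t_{2}^{i}<\cdots$, and its neighbors receive it at once. For $t\in[t_{k}^{i},t_{k+1}^{i})$, the held sample, its error and its age are
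\[
\widehat{x}_{i}(t)=x_{i}(t_{k}^{i}),\qquad e_{i}(t)=\widehat{x}_{i}(t)-x_{i}(t),\qquad a_{i}(t)=t-t_{k}^{i}.
\]
As in \cite{pan21}, the closed loop is
\begin{equation}
\dot{x}_{i}=s_{i}:=\sat(\widehat{u}_{i}),\qquad
\widehat{u}_{i}=-\sum_{j\in\mathcal{N}_{i}}|A_{ij}|\big(\widehat{x}_{i}-\sgn(A_{ij})\widehat{x}_{j}\big),\label{eq:sys}
\end{equation}
where $\sat$ clips each coordinate to $[-\Delta,\Delta]$. Thus $\widehat{u}=-L\widehat{x}$, and
\begin{equation}
\|s_{i}\|\le\sqrt{d}\,\Delta,\qquad\|e_{i}\|\le\sqrt{d}\,\Delta\,a_{i}.\label{eq:speed}
\end{equation}
We write $g_{i}=\widehat{u}_{i}^{T}s_{i}$, $g=\sum_{i}g_{i}$ and $R=\|Lx(0)\|$.

\begin{defn}
The system achieves global bipartite consensus if there are signs $\sigma_{i}\in\{1,-1\}$ such that, for every $x(0)$, some $z\in\mathbb{R}^{d}$ satisfies $x_{i}(t)\to\sigma_{i}z$ for all $i$. The settling time and the broadcast count at accuracy $\varepsilon>0$ are
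\[
T(\varepsilon)=\inf\{T\ge0:\|Lx(t)\|\le\varepsilon\text{ for all }t\ge T\},\qquad
N_{i}(\varepsilon)=\#\{k:t_{k}^{i}\le T(\varepsilon)\}.
\]
\end{defn}
The value $z=0$ must be allowed, since $x(0)=0$ is an equilibrium. Our aim is to make $T(\varepsilon)$ and $N_{i}(\varepsilon)$ small together. Under saturation, the role of the square is played by
\[
h(y)=y\min\{y,\Delta\},\qquad y\ge0.
\]
This function is nondecreasing and satisfies $h(y)\le y^{2}$ and $h(cy)\le ch(y)$ for $c\in[0,1]$.

\begin{lem}\label{lem:h}
Every real vector $u$ satisfies
\[
u^{T}\sat(u)=\sum_{k}h(|u_{k}|)\ge\max\{h(\|u\|),\|\sat(u)\|^{2}\}.
\]
\end{lem}
\begin{IEEEproof}
For $u\ne0$, sum the bounds $h(|u_{k}|)\ge u_{k}^{2}\min\{1,\Delta/\|u\|\}$ and $h(|u_{k}|)\ge\min\{|u_{k}|,\Delta\}^{2}$ over $k$.
\end{IEEEproof}

\section{Leaderless Matrix-weighted Networks}

The following hypothesis of \cite{pan21} implies connectivity. We use it only to identify the limit.

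\begin{asm}\label{as:1}
There are signs $\sigma_{i}\in\{1,-1\}$ with $\nul(L)=\{(\sigma_{1}z^{T},\dots,\sigma_{n}z^{T})^{T}:z\in\mathbb{R}^{d}\}$.
\end{asm}

\subsection{Actuator Saturation}

We first quantify what saturation costs under existing rules. Consider any rule that enforces, for some constants $k_{0},\beta_{0}>0$ and auxiliary variables $\zeta_{i}$,
\begin{equation}
\|e_{i}\|^{2}\le k_{0}(g_{i}+\zeta_{i}),\qquad\dot{\zeta}_{i}\le-\beta_{0}\zeta_{i}+g_{i}.\label{eq:old}
\end{equation}
The rule of \cite{pan21} has this form for every admissible choice of its parameters. In the notation of that paper, take $\zeta_{i}=\psi_{i}>0$, $\beta_{0}=\min_{i}\beta_{i}$ and $k_{0}=\max_{i}\max\{1,\theta_{i}^{-1}\}/\varpi_{i}$. Exponentially decaying thresholds also satisfy \eqref{eq:old}.

\begin{prop}\label{prop:lower}
Consider \eqref{eq:sys} under any triggering rule. Let $0<\varepsilon\le R/2$ and suppose $T(\varepsilon)<\infty$.
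\begin{enumerate}
\item One has $T(\varepsilon)\ge R/(2\|L\|\sqrt{nd}\,\Delta)$. Hence an agent whose inter-event times are at most $\bar{T}$ has $N_{i}(\varepsilon)\ge R/(2\|L\|\sqrt{nd}\,\Delta\bar{T})$.
\item If \eqref{eq:old} holds, $R\ge\Delta$ and $\max_{i}\zeta_{i}(0)\le R^{2}$, then $\sum_{i}N_{i}(\varepsilon)\ge c\sqrt{R/\Delta}$, where $c>0$ depends only on $n,d,\|L\|,k_{0},\beta_{0}$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Since $\|Lx(T(\varepsilon))\|\le R/2$, there is a first time $T\le T(\varepsilon)$ with $\|x(T)-x(0)\|=R/(2\|L\|)$. Part 1 follows from \eqref{eq:speed}.

On $[0,T]$ every sample satisfies $\|\widehat{x}_{i}-x_{i}(0)\|\le R/(2\|L\|)$. Hence $\|\widehat{u}\|\le2\sqrt{n}R$, and
\[
g_{i}\le2\sqrt{nd}\,\Delta R,\qquad\zeta_{i}(t)\le R^{2}e^{-\beta_{0}t}+2\sqrt{nd}\,\Delta R/\beta_{0}.
\]
Let $t_{0}=\beta_{0}^{-1}\ln(R/\Delta)$. For $t_{0}\le t\le T$, \eqref{eq:old} bounds $\|e_{i}\|^{2}$ by a constant multiple of $\Delta R$. For $t\le t_{0}$, \eqref{eq:speed} and $\ln y\le\sqrt{y}$ give $\|e_{i}\|\le\beta_{0}^{-1}\sqrt{d\Delta R}$. So $\|e_{i}\|\le C\sqrt{\Delta R}$ on $[0,T]$, with $C=C(n,d,k_{0},\beta_{0})$. Adding the displacements between broadcasts gives
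\[
\frac{R}{2\|L\|}\le\sum_{i}\|x_{i}(T)-x_{i}(0)\|\le C\sqrt{\Delta R}\sum_{i}N_{i}(\varepsilon),
\]
which proves part 2.
\end{IEEEproof}

The proof shows what has to change. The tolerated error should be proportional to the disagreement rather than to its square root, and it should persist throughout the transient.

\subsection{Event-triggered Mechanism Design}

Fix any common constants $\rho\in(0,1)$, $\beta>0$ and $p\ge1$. Choose one of two tunings:
\[
\text{(L)}\quad\alpha=\frac{1}{2},\quad\gamma_{j}=\frac{1}{2|\mathcal{N}_{j}|};\qquad\qquad
\text{(N)}\quad\alpha=\frac{1}{n},\quad\gamma_{j}=1-\frac{1}{n}.
\]
Tuning (L) is local, whereas (N) uses the number of agents. Set
\begin{equation}
\delta=\frac{1-\rho}{2},\qquad\theta=\frac{\delta}{8\sqrt{d}},\qquad
\tau_{i}=\frac{\pi\rho^{2}}{2\mu_{i}},\qquad c_{i}=\frac{\sqrt{d}\,\mu_{i}}{\theta}+\frac{\beta}{\alpha}.\label{eq:par}
\end{equation}
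Each agent runs the auxiliary system
\begin{equation}
\dot{\psi}_{i}=2\beta\big(g_{i}-h(\sqrt{\psi_{i}})\big),\qquad\psi_{i}(0)=\|\widehat{u}_{i}(0)\|^{2},\qquad\eta_{i}=\sqrt{\psi_{i}}.\label{eq:psi}
\end{equation}
Let $\Phi_{t}(y)$ be the solution at time $t$ of $\dot{z}=-\beta\min\{z,\Delta\}$, $z(0)=y\ge0$. The \emph{silence level} of agent $j$ is given by $\chi_{j}(0)=0$ and
\begin{equation}
\chi_{j}(t)=\max\big\{\Phi_{t-t_{k}^{j}}(\chi_{j}(t_{k}^{j})),\;c_{j}\Delta(t-t_{k}^{j}-p\tau_{j})_{+}\big\},\qquad t\in[t_{k}^{j},t_{k+1}^{j}].\label{eq:chi}
\end{equation}
It depends only on the broadcast times of $j$, so the neighbors of $j$ can compute it. The threshold of agent $i$ is
\begin{equation}
m_{i}(t)=\max\Big\{\alpha\eta_{i}(t),\;\max_{j\in\mathcal{N}_{i}}\gamma_{j}\chi_{j}(t)\Big\},\label{eq:m}
\end{equation}
and its triggering times are
\begin{equation}
t_{k+1}^{i}=\min\Big\{t\ge t_{k}^{i}+\tau_{i}:\;\mu_{i}\|x_{i}(t_{k}^{i})-x_{i}(t)\|\ge\theta m_{i}(t)\ \text{ or }\ c_{i}\Delta(t-t_{k}^{i}-p\tau_{i})\ge m_{i}(t)\Big\},\label{eq:trig}
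\end{equation}
with $\min\emptyset=\infty$. The first test compares the error with the threshold. The second is a timeout that grows with the threshold, so a long silence certifies a large threshold. Before the start, agent $i$ needs the constants $r_{j},\mu_{j},\gamma_{j}$ of its neighbors. Afterwards only states are sent.

The closed loop is well posed. The function $h(\sqrt{\psi})=\min\{\psi,\Delta\sqrt{\psi}\}$ is Lipschitz on $[0,\infty)$ and $g_{i}\ge0$, so \eqref{eq:psi} has a unique nonnegative solution. The variables $x_{i},\psi_{i},\chi_{i},m_{i}$ are continuous, also at broadcasts. Hence a finite minimum in \eqref{eq:trig} is attained, and simultaneous events cause no ambiguity. Since $t_{k+1}^{i}-t_{k}^{i}\ge\tau_{i}$, the solution extends uniquely to $[0,\infty)$.

The next lemma shows that agents cannot inflate one another's thresholds.

\begin{lem}\label{lem:sum}
One has $\eta_{i}(t)\ge\Phi_{t-t'}(\eta_{i}(t'))$ for $t'\le t$. Moreover, at all times,
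\[
\sum_{i}h(m_{i})\le\sum_{i}h(\eta_{i}),\qquad\sum_{i}m_{i}^{2}\le\Psi:=\sum_{i}\psi_{i}.
\]
\end{lem}
\begin{IEEEproof}
Call a nonnegative function $f$ \emph{slow} if $f(t)\ge\Phi_{t-t'}(f(t'))$ whenever $t'\le t$. The map $\Phi_{t}$ is nondecreasing. By the comparison principle, $\Phi_{t}(cy)\le c\Phi_{t}(y)$ for $c\in[0,1]$. Slowness is therefore preserved by maxima, by factors in $[0,1]$, and by continuous concatenation.

The function $\Phi_{t}(y)^{2}$ solves \eqref{eq:psi} with $g_{i}$ replaced by $0$, so $\eta_{i}$ is slow by comparison. Both entries of the maximum in \eqref{eq:chi} are slow, the second because it is nondecreasing. Thus all $\chi_{i}$ and $m_{i}$ are slow.

We claim that $\chi_{i}\le m_{i}$. This holds at time $0$. Suppose it holds at $t_{k}^{i}$, and let $t\in[t_{k}^{i},t_{k+1}^{i})$. The first entry in \eqref{eq:chi} is at most $m_{i}(t)$ because $m_{i}$ is slow. The second is at most $m_{i}(t)$ by \eqref{eq:trig} and $p\ge1$. Continuity carries the claim to $t_{k+1}^{i}$.

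Let $F$ be $h$ or the square function, so that $F(cy)\le cF(y)$ for $c\in[0,1]$. Under (L),
\[
\sum_{i}F(m_{i})\le\frac{1}{2}\sum_{i}F(\eta_{i})+\sum_{i}\sum_{j\in\mathcal{N}_{i}}\frac{F(m_{j})}{2|\mathcal{N}_{j}|}
=\frac{1}{2}\sum_{i}F(\eta_{i})+\frac{1}{2}\sum_{j}F(m_{j}).
\]
Under (N), \eqref{eq:m} and $\chi_{j}\le m_{j}$ force $\max_{i}m_{i}\le\max_{i}\eta_{i}/n$, because $\gamma_{j}<1$. In both cases $\sum_{i}F(m_{i})\le\sum_{i}F(\eta_{i})$.
\end{IEEEproof}

The following constants enter only the analysis. None of them depends on $\Delta$ or $x(0)$:
\begin{gather*}
\underline{\lambda}=\min\{\lambda_{+}(L),\beta,\mu_{1},\dots,\mu_{n}\},\qquad
\bar{\lambda}=\max\{\beta,\mu_{1},\dots,\mu_{n}\},\qquad\kappa=\bar{\lambda}/\underline{\lambda},\\
K=\frac{1+\tan(\pi\rho/2)}{\underline{\lambda}},\qquad b=\frac{\delta}{8K},\qquad M=\sqrt{2\bar{\lambda}K}.
\end{gather*}

\begin{thm}\label{thm:conv}
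Consider \eqref{eq:sys} on a connected undirected matrix-weighted network, with the rule \eqref{eq:par}--\eqref{eq:trig} and either tuning. For every $\Delta>0$ and $x(0)$, the inter-event times of agent $i$ are at least $\tau_{i}$, the state converges to a point of $\nul(L)$, and
\begin{equation}
\|Lx(t)\|\le MR\,e^{-(bt-R/\Delta)_{+}}.\label{eq:rate}
\end{equation}
In particular, $T(\varepsilon)\le b^{-1}\big(R/\Delta+\ln(MR/\varepsilon)\big)$ for $0<\varepsilon\le R$. Under Assumption \ref{as:1}, global bipartite consensus is achieved.
\end{thm}
\begin{IEEEproof}
The bound on the inter-event times is part of \eqref{eq:trig}. If $R=0$ the state is constant, so let $R>0$. Put $E_{i}=\mu_{i}\|e_{i}\|$, $E=(E_{1},\dots,E_{n})^{T}$, and
\[
\phi_{i}=\tan\frac{\mu_{i}(\tau_{i}-a_{i})_{+}}{\rho}\in\Big[0,\tan\frac{\pi\rho}{2}\Big],\qquad Q_{i}=\frac{\mu_{i}}{2}\phi_{i}\|e_{i}\|^{2}.
\]
The function $Q_{i}$ is continuous, since both of its one-sided limits vanish at a broadcast of $i$. We use
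\[
W=V+\sum_{i}Q_{i}+\frac{\delta}{4\beta}\Psi,\qquad V=\frac{1}{2}x^{T}Lx.
\]
By Lemma \ref{lem:mu} and \eqref{eq:speed},
\[
\dot{V}=-g-e^{T}Ls\le-g+\sum_{i}E_{i}v_{i},\qquad\sum_{i}v_{i}^{2}\le\|s\|^{2},\qquad v_{i}\le\sqrt{d}\,\Delta.
\]

Suppose first that $a_{i}<\tau_{i}$. Then $\dot{\phi}_{i}=-\mu_{i}(1+\phi_{i}^{2})/\rho$, so
\[
\dot{Q}_{i}\le-\frac{1+\phi_{i}^{2}}{2\rho}E_{i}^{2}+\phi_{i}E_{i}\|s_{i}\|\le-\frac{E_{i}^{2}}{2\rho}+\frac{\rho}{2}\|s_{i}\|^{2}.
\]
Since $\frac{1}{2\rho}-\frac{1}{2}\ge\delta$, Young's inequality gives
\begin{equation}
E_{i}v_{i}+\dot{Q}_{i}\le\frac{1}{2}v_{i}^{2}+\frac{\rho}{2}\|s_{i}\|^{2}-\delta h(E_{i}).\label{eq:c1}
\end{equation}

Suppose next that $a_{i}\ge\tau_{i}$. Then $Q_{i}=0$, and $E_{i}\le\theta m_{i}$ by \eqref{eq:trig}. We have $E_{i}v_{i}\le\frac{1}{2}v_{i}^{2}+\sqrt{d}\,h(E_{i})$, by Young's inequality if $E_{i}\le\Delta$ and by $v_{i}\le\sqrt{d}\,\Delta$ otherwise. Since $(\sqrt{d}+\delta)\theta\le\delta/4$,
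\begin{equation}
E_{i}v_{i}+\dot{Q}_{i}\le\frac{1}{2}v_{i}^{2}-\delta h(E_{i})+\frac{\delta}{4}h(m_{i}).\label{eq:c2}
\end{equation}

Sum \eqref{eq:c1} or \eqref{eq:c2} over the agents. Using $\|s\|^{2}\le g$, $(1+\rho)/2=1-\delta$ and Lemma \ref{lem:sum}, we obtain
\[
\dot{V}+\sum_{i}\dot{Q}_{i}\le-\delta g-\delta\sum_{i}h(E_{i})+\frac{\delta}{4}\sum_{i}h(\eta_{i}).
\]
Together with \eqref{eq:psi} and Lemma \ref{lem:h}, this yields
\begin{equation}
\dot{W}\le-\frac{\delta}{4}\Big(g+\sum_{i}h(E_{i})+\sum_{i}h(\eta_{i})\Big)\le-\frac{\delta}{4}h(Z),\qquad
Z:=\big(\|\widehat{u}\|^{2}+\|E\|^{2}+\Psi\big)^{1/2}.\label{eq:W}
\end{equation}

Lemma \ref{lem:mu} gives $\|Lx\|\le\|\widehat{u}\|+\|E\|$, so
\[
V\le\frac{\|Lx\|^{2}}{2\lambda_{+}(L)}\le\frac{\|\widehat{u}\|^{2}+\|E\|^{2}}{\underline{\lambda}}.
\]
Also $Q_{i}=\phi_{i}E_{i}^{2}/(2\mu_{i})$. Hence $W\le KZ^{2}$. At time $0$ we have $e=0$ and $\Psi=R^{2}$, so $W(0)\le(\frac{1}{2}+\frac{1}{8})R^{2}/\underline{\lambda}\le KR^{2}$. Moreover $W>0$, because $\Psi>0$ by the first claim of Lemma \ref{lem:sum}.

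Define $Y=\sqrt{W/K}$. These bounds, \eqref{eq:W} and $\|Lx\|^{2}\le2\bar{\lambda}V$ give
\begin{equation}
Y\le Z,\qquad Y(0)\le R,\qquad\|Lx\|\le MY,\qquad\dot{Y}\le-b\min\{Y,\Delta\}.\label{eq:Y}
\end{equation}
Consequently,
\begin{equation}
\frac{d}{dt}\Big(\frac{Y}{\Delta}+\ln Y\Big)\le-b.\label{eq:clock}
\end{equation}
Thus $Y(t)\le R\min\{1,e^{R/\Delta-bt}\}$, which proves \eqref{eq:rate}.

Finally, \eqref{eq:W} gives $\big(\int_{k}^{k+1}\|s\|\,dt\big)^{2}\le\int_{k}^{k+1}g\,dt\le4W(k)/\delta$, which decays exponentially in $k$. So $\dot{x}$ is integrable, and the limit of $x$ lies in $\nul(L)$ by \eqref{eq:rate}.
\end{IEEEproof}

\begin{rem}
By Proposition \ref{prop:lower}, the order $R/\Delta$ in the settling time cannot be improved by any triggering rule. The savings proved next thus leave this order intact.
\end{rem}

\subsection{Number of Broadcasts}

Whichever test in \eqref{eq:trig} causes a broadcast, \eqref{eq:speed} and $c_{i}\ge\sqrt{d}\mu_{i}/\theta$ imply
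\begin{equation}
c_{i}\Delta\,(t_{k+1}^{i}-t_{k}^{i})\ge m_{i}(t_{k+1}^{i}).\label{eq:gap}
\end{equation}
We therefore seek a lower bound on the threshold of every agent, including those whose own input is small. Define
\[
\omega=\frac{\min_{j}\gamma_{j}}{1+\alpha},\qquad\Gamma=\omega^{\mathrm{diam}(\mathcal{G})},\qquad
S=p\max_{j}c_{j}\tau_{j},\qquad H=\max\Big\{\sqrt{d},\frac{2n^{2}S}{\Gamma}\Big\}.
\]
These constants are again independent of $\Delta$ and $x(0)$.

\begin{lem}\label{lem:relay}
In the setting of Theorem \ref{thm:conv}, let $R>0$ and $y(t)=\min\{Y(t)/(4n),\beta\Delta t\}$. If $y(t)\ge H\Delta$, then
\[
m_{i}(t)\ge\frac{\Gamma}{2n}\,y(t)\qquad\text{for all }i\in\mathcal{V}.
\]
\end{lem}
\begin{IEEEproof}
Fix such a $t$, and write $y=y(t)$ and $\bar{Y}=Y(t)$. Then $\bar{Y}\ge4n\sqrt{d}\,\Delta$. We use twice that $\Phi_{t'}(z)\ge z-\beta\Delta t'$.

\emph{Step 1: at every time in $[0,t]$, some agent $j$ has $\eta_{j}\ge2y$.}
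If $a_{i}<\tau_{i}$, then $E_{i}\le\frac{\pi}{2}\sqrt{d}\,\Delta$ by \eqref{eq:speed}. Otherwise $E_{i}\le m_{i}$. By Lemma \ref{lem:sum},
\[
\|E\|^{2}\le\Psi+3nd\Delta^{2}\le\Psi+\bar{Y}^{2}/4.
\]
Consider a time in $[0,t]$ at which $\Psi\le\bar{Y}^{2}/(4n)$. As $Y$ is nonincreasing, \eqref{eq:Y} gives
\[
\bar{Y}^{2}\le Z^{2}\le\|\widehat{u}\|^{2}+2\Psi+\bar{Y}^{2}/4\le\|\widehat{u}\|^{2}+3\bar{Y}^{2}/4.
\]
So $\|\widehat{u}\|\ge\bar{Y}/2\ge\Delta$, and $g\ge\Delta\bar{Y}/2$ by Lemma \ref{lem:h}. On the other hand, $\sum_{i}h(\eta_{i})\le\Delta\sqrt{n\Psi}\le\Delta\bar{Y}/2$. Hence $\dot{\Psi}\ge0$ at such times. Since $\Psi(0)=R^{2}\ge\bar{Y}^{2}$, it follows that $\Psi\ge\bar{Y}^{2}/(4n)$ on $[0,t]$. Therefore $\max_{j}\eta_{j}\ge\bar{Y}/(2n)\ge2y$ on that interval.

\emph{Step 2: a sustained threshold becomes visible to the neighbors.}
Let $t'\ge\Theta>0$ and $0\le z\le\beta\Delta\Theta$. We claim that
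\begin{equation}
m_{j}\ge z\ \text{ on }[t'-\Theta,t']\quad\Longrightarrow\quad\chi_{j}(t')\ge\frac{z}{1+\alpha}-S\Delta.\label{eq:hop}
\end{equation}
Put $\vartheta=z/((c_{j}+\beta)\Delta)\le\Theta$. If $a_{j}(t')\ge\vartheta$, then \eqref{eq:chi} gives $\chi_{j}(t')\ge c_{j}\Delta\vartheta-S\Delta$.

Otherwise the latest broadcast $t_{k}^{j}\le t'$ satisfies $t_{k}^{j}>t'-\vartheta\ge0$, so $k\ge2$. By \eqref{eq:gap}, $c_{j}\Delta(t_{k}^{j}-t_{k-1}^{j})\ge z$. Then \eqref{eq:chi} gives $\chi_{j}(t_{k}^{j})\ge z-S\Delta$, and
\[
\chi_{j}(t')\ge z-S\Delta-\beta\Delta\vartheta=c_{j}\Delta\vartheta-S\Delta.
\]
In both cases \eqref{eq:hop} follows, since $\beta\le\alpha c_{j}$ implies $c_{j}\Delta\vartheta\ge z/(1+\alpha)$.

\emph{Step 3: propagation along a path.}
Let $\Theta=y/(n\beta\Delta)$ and $t_{0}=t-n\Theta\ge0$. By Step 1, some agent $j_{0}$ has $\eta_{j_{0}}(t_{0})\ge2y$. By Lemma \ref{lem:sum}, $\eta_{j_{0}}\ge2y-\beta\Delta n\Theta=y$ on $[t_{0},t]$.

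Take a shortest path $j_{0},j_{1},\dots,j_{l}=i$, so that $l\le\mathrm{diam}(\mathcal{G})<n$. We show by induction that
\[
m_{j_{k}}\ge z_{k}:=\omega^{k}y/n-kS\Delta\qquad\text{on }[t_{0}+k\Theta,t].
\]
For $k=0$ this follows from $\alpha\ge1/n$. Assume it for some $k<l$. If $z_{k}<0$, then $z_{k+1}<0$ and there is nothing to prove. Otherwise $0\le z_{k}\le y/n=\beta\Delta\Theta$. Then \eqref{eq:hop} and \eqref{eq:m} give, on $[t_{0}+(k+1)\Theta,t]$,
\[
m_{j_{k+1}}\ge\gamma_{j_{k}}\chi_{j_{k}}\ge\omega z_{k}-S\Delta\ge z_{k+1}.
\]
We conclude that $m_{i}(t)\ge\Gamma y/n-nS\Delta\ge\Gamma y/(2n)$, where the last step uses $y\ge H\Delta$.
\end{IEEEproof}

\begin{thm}\label{thm:count}
In the setting of Theorem \ref{thm:conv}, for every $\Delta>0$, $x(0)$, $0<\varepsilon\le R$ and $i\in\mathcal{V}$,
\begin{equation}
N_{i}(\varepsilon)\le C\kappa\left[\ln\frac{R}{\varepsilon}+\frac{n^{2}(n+d)}{\Gamma}\Big(n\kappa+\ln^{+}\frac{R}{\Delta}\Big)\right],\label{eq:count}
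\end{equation}
where $C$ depends only on $\rho$ and $p$. Under (L), $\Gamma^{-1}=(3\max_{j}|\mathcal{N}_{j}|)^{\mathrm{diam}(\mathcal{G})}$. Under (N), $\Gamma^{-1}\le e^{2}$. In particular, for $\varepsilon\le\min\{R,\Delta\}$ one has $N_{i}(\varepsilon)\le C'(1+\ln(R/\varepsilon))$, with $C'$ independent of $\Delta$, $x(0)$ and $\varepsilon$.
\end{thm}
\begin{IEEEproof}
Let $t^{*}$ be the first time at which $Y\le\varepsilon/M$. By \eqref{eq:Y}, $T(\varepsilon)\le t^{*}<\infty$. We divide the broadcast times $t\in(0,t^{*}]$ of agent $i$ into three classes.

\emph{(a) Times with $\beta t\le H$.} There are at most $H/(\beta\tau_{i})$ of them.

\emph{(b) Times with $Y(t)\le4nH\Delta$.} By \eqref{eq:clock} and $Y\le R$, they lie in an interval of length at most $b^{-1}(4nH+\ln(MR/\varepsilon))$. They are at least $\tau_{i}$ apart.

\emph{(c) All other times.} For these, $y(t)>H\Delta$. Let $t^{-}$ be the preceding broadcast of agent $i$. Lemma \ref{lem:relay} and \eqref{eq:gap} give
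\[
t-t^{-}\ge\frac{\Gamma y(t)}{2nc_{i}\Delta}.
\]
Put $q=b\Gamma/(8n^{2}c_{i})$. Since $b\le\beta\le c_{i}$, we have $q\le1$ and hence $\ln(1+q)\ge q/2$.

If $y(t)=\beta\Delta t$, then $t-t^{-}\ge qt$, so $t\ge(1+q)t^{-}$. All such times lie in $[1/\beta,R/(\beta\Delta)]$. Their number is at most $1+2q^{-1}\ln^{+}(R/\Delta)$.

If $y(t)=Y(t)/(4n)$, we use that $Y\ge\Delta$ on $[0,t]$. By \eqref{eq:Y},
\[
Y(t^{-})-Y(t)\ge b\Delta(t-t^{-})\ge qY(t).
\]
The intervals $(t^{-},t]$ are disjoint, and on each of them $Y$ falls by a factor of at least $1+q$ while staying in $[\Delta,R]$. Their number is at most $2q^{-1}\ln^{+}(R/\Delta)$.

Adding the three classes and the broadcast at time $0$ gives
\[
N_{i}(\varepsilon)\le3+\frac{H}{\beta\tau_{i}}+\frac{4nH+\ln(MR/\varepsilon)}{b\tau_{i}}+\frac{32n^{2}c_{i}}{b\Gamma}\ln^{+}\frac{R}{\Delta}.
\]
Up to factors depending only on $\rho$ and $p$, the quantities $1/(\beta\tau_{i})$, $1/(b\tau_{i})$ and $M^{2}$ are at most $\kappa$. In the same sense, $c_{i}/b$ and $S$ are at most $(n+d)\kappa$, and $H$ is at most $n^{2}(n+d)\kappa/\Gamma$. This proves \eqref{eq:count}.

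Under (L), $\omega^{-1}=3\max_{j}|\mathcal{N}_{j}|$. Under (N), $\Gamma^{-1}\le(1+\frac{2}{n-1})^{n-1}\le e^{2}$. Finally, $\ln^{+}(R/\Delta)\le\ln(R/\varepsilon)$ when $\varepsilon\le\min\{R,\Delta\}$.
\end{IEEEproof}

\begin{rem}
Fix the network, the design parameters, $\Delta$ and $\varepsilon$, and let $R\to\infty$. The total number of broadcasts is $\Omega(R)$ for periodic sampling, $\Omega(\sqrt{R})$ for the rule of \cite{pan21}, and $O(\ln R)$ for \eqref{eq:trig}. This comparison is asymptotic. The constants in \eqref{eq:count} are not optimized, and we claim no advantage for moderate $R/\Delta$.
\end{rem}

\section{Leader-follower Matrix-weighted Networks}

Now let some agents receive constant external inputs, indexed by $l$ and all equal to $w_{0}\in\mathbb{R}^{d}$. The input weights $B_{il}$ are symmetric and semi-definite, with $B_{il}=0$ if agent $i$ does not receive input $l$. The protocol of \cite{pan21} is
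\begin{equation}
\dot{x}_{i}=\sat(\widehat{u}_{i}),\qquad
\widehat{u}_{i}=-\sum_{j\in\mathcal{N}_{i}}|A_{ij}|\big(\widehat{x}_{i}-\sgn(A_{ij})\widehat{x}_{j}\big)-\sum_{l}|B_{il}|\big(\widehat{x}_{i}-\sgn(B_{il})w_{0}\big).\label{eq:LF}
\end{equation}
We use the balance condition of that paper, making explicit that the inputs lie on the same side of the bipartition.

\begin{asm}\label{as:2}
The signs in Assumption \ref{as:1} can be chosen so that $\sgn(B_{il})=\sigma_{i}$ whenever $B_{il}\ne0$. Moreover, $\sum_{i,l}|B_{il}|$ is positive definite.
\end{asm}

Let $L_{B}=L+\mathbf{blkdiag}(\sum_{l}|B_{il}|)$ and $\xi_{i}=x_{i}-\sigma_{i}w_{0}$.

\begin{thm}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Apply the rule \eqref{eq:par}--\eqref{eq:trig} to \eqref{eq:LF}, with $L_{B}$ in place of $L$ in \eqref{eq:mu} and in all constants. Then $x_{i}(t)\to\sigma_{i}w_{0}$ for every $\Delta>0$ and $x(0)$, and the inter-event times of agent $i$ are at least $\tau_{i}$. The bounds \eqref{eq:rate} and \eqref{eq:count} hold with $L_{B}\xi$ in place of $Lx$, also in the definitions of $R$ and $T(\varepsilon)$.
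\end{thm}
\begin{IEEEproof}
A null vector of $L_{B}$ belongs to $\nul(L)$, so its blocks are $\sigma_{i}z$. It also satisfies $z^{T}\sum_{i,l}|B_{il}|z=0$, so $z=0$. Hence $L_{B}$ is positive definite.

The two assumptions give $\widehat{u}=-L_{B}\widehat{\xi}$, where $\widehat{\xi}_{i}=\widehat{x}_{i}-\sigma_{i}w_{0}$. Thus $\dot{\xi}=\sat(-L_{B}\widehat{\xi})$ and $\widehat{\xi}-\xi=e$. The proofs of Lemmas \ref{lem:mu}, \ref{lem:sum} and \ref{lem:relay} and of Theorems \ref{thm:conv} and \ref{thm:count} use only that $L$ is symmetric and positive semi-definite, has nonzero diagonal blocks, and has zero blocks between distinct non-adjacent nodes of a connected graph. The matrix $L_{B}$ has these properties, so the same conclusions hold for $\xi$. Its limit lies in $\nul(L_{B})=\{0\}$.
\end{IEEEproof}

\section{An Example}

We test the bounds on a network that can be solved exactly. Take two agents joined by a positive definite weight with largest eigenvalue $\lambda$ and corresponding eigenvector $z$, and let $x_{1}(0)=-x_{2}(0)=z$. Consider any deterministic rule that is the same for both agents and is unchanged under $x\mapsto-x$. The agents then broadcast at common times $t_{k}$. Suppose that the inter-event times are at least $\tau$ and that the trajectory never saturates. Then $x_{1}=-x_{2}$ stays parallel to $z$, and
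\[
x_{1}(t_{k+1})=\big(1-2\lambda(t_{k+1}-t_{k})\big)x_{1}(t_{k}).
\]
For $\tau>1/(2\lambda)$, each factor has modulus at least $2\lambda\tau-1>0$. The samples are then nonzero, so the state diverges if broadcasting stops. Two conclusions follow for this class of rules and trajectories.

First, consensus fails if $\tau\ge1/\lambda$. Here $\mu_{i}=2\lambda$, so our rule guarantees $\tau_{i}=\pi\rho^{2}/(4\lambda)$. As $\rho\to1$, this approaches $\pi/4$ times the limit $1/\lambda$.

Second, let $1/(2\lambda)<\tau<1/\lambda$ and $T(\varepsilon)<\infty$. At the first broadcast after $T(\varepsilon)$, the disagreement is at least $(2\lambda\tau-1)^{N_{i}(\varepsilon)}R$ and at most $\varepsilon$. Hence
\[
N_{i}(\varepsilon)\ge\frac{\ln(R/\varepsilon)}{\ln\big(1/(2\lambda\tau-1)\big)}.
\]
Our rule falls in this case when $\rho^{2}>2/\pi$ and $R\le\Delta/M$, since \eqref{eq:rate} then excludes saturation. The term $\ln(R/\varepsilon)$ in \eqref{eq:count} therefore has the right order within this class.

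\section{Conclusion}

For saturated single integrators on a fixed connected undirected matrix-weighted network, the settling time grows linearly in $R/\Delta$, but a number of broadcasts logarithmic in $R/\Delta$ suffices. This is achieved with the feedback law and messages of \cite{pan21}, a uniform minimum inter-event time, and no global parameter. The rule reads information from silence, so it relies on lossless, instantaneous links and keeps a timeout active even at consensus. We have not determined whether the term $\ln^{+}(R/\Delta)$ is necessary, or whether a polynomial constant is attainable without knowing $n$.

\end{document}
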